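# Characteristic function tests of composite hypotheses on hyperspheres of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebner, Henze and Meintanis test fit on the hypersphere by comparing the empirical characteristic function of $n$ observations with that of $m$ artificial ones. Their limit theorem concerns a simple hypothesis in fixed dimension $d$. We extend it to composite hypotheses and, for a class of models containing the von Mises–Fisher family, to dimensions that grow at any rate. For this class, with mean resultant length bounded away from one, their parametric bootstrap is asymptotically valid if and only if $d=o(d_*)$, where $d_*=n+n^4/(n+m)^2$. If $d/d_*\to\infty$, it rejects a true hypothesis with probability tending to one. An explicit correction of the statistic gives a test whose level is asymptotically correct uniformly over all $d\ge2$, with no condition linking $n$, $m$ and $d$.

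## 1. Introduction

Write $x\cdot y$ and $\|x\|$ for the inner product and norm of $\mathbb R^d$, $d\ge2$, and let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) on the unit sphere $\mathcal S^{d-1}$. We consider the hypothesis $H_0$ that their distribution belongs to a parametric family $\{P_\vartheta:\vartheta\in\Theta\}$.

Ebner, Henze and Meintanis [5] compute an estimator $\hat\vartheta$, draw an artificial sample $Y_1,\dots,Y_m$ from $P_{\hat\vartheta}$, and reject for large values of
$$\widehat T_{n,m}=\frac{nm}{n+m}\,Q,\qquad Q=\int|\varphi_n(u)-\widehat\psi_m(u)|^2\,\mu(\mathrm du).\tag{1.1}$$
Here $\varphi_n$ and $\widehat\psi_m$ are the empirical characteristic functions of the two samples, and $\mu$ is a finite measure. With $\mathrm C(x)=\int\cos(u\cdot x)\,\mu(\mathrm du)$,
$$Q=\frac1{n^2}\sum_{i,j}\mathrm C(X_i-X_j)-\frac2{nm}\sum_{i,j}\mathrm C(X_i-Y_j)+\frac1{m^2}\sum_{i,j}\mathrm C(Y_i-Y_j).$$
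They use this formula with
$$\mathrm C(x)=e^{-\gamma\|x\|^\nu}\quad(\gamma>0,\ 0<\nu\le2)\qquad\text{or}\qquad \mathrm C(x)=-\|x\|^\nu\quad(0<\nu<2).\tag{1.2}$$

The test is calibrated by a parametric bootstrap. One draws $X_1^*,\dots,X_n^*$ from $P_{\hat\vartheta}$, refits the model, draws a new artificial sample, and computes the statistic $Q^*$. The $p$-value is $p=\mathbb P^*(Q^*\ge Q)$, where $\mathbb P^*$ is conditional on the two original samples. We call the bootstrap *valid* if $p$ converges in distribution under $H_0$ to the uniform law $\mathcal U(0,1)$.

Theorem 2.1 of [5] gives the limit null distribution for a simple hypothesis and fixed $d$. Validity for composite hypotheses is posed there as an open problem. For fixed $d$, Chen et al. [3] study artificial samples for elliptical families, and Key et al. [12] study kernel tests with minimum distance estimators. Edelmann and Richards [6, Theorem 6.1] prove bootstrap validity for a characteristic function test of the matrix Fisher family. They allow one term to be simulated from a sample that grows faster than $n$. Exact calibration is possible in special models, by invariance [2] or by simulating conditionally on a sufficient statistic [13].

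For $d\to\infty$, normal limits are known for tests of uniformity and symmetry [4, 14] and for kernel two-sample tests [7]. We know of no such result for (1.1) when a parameter of growing dimension is estimated.

Our main results concern models that are parametrized by their mean vector and fitted by the sample mean $\bar X$. The leading example is the von Mises–Fisher family, fitted by maximum likelihood, with concentration $0\le\kappa=O(d)$.

* Theorem 3.4 gives the null limit of $Q$ as $n,m,d\to\infty$ at arbitrary relative rates.
* Theorem 4.1 shows that the bootstrap is valid if and only if $d=o(d_*)$, where
$$d_*=n+\frac{n^4}{(n+m)^2}.$$
It also gives the asymptotic size at and beyond this threshold.
* Theorem 4.2 removes the threshold by subtracting an explicit function of $\|\bar X\|$ from $Q$. The number of estimated parameters may then be arbitrarily large compared with $n$.

Section 2 treats general regular models in fixed dimension. Section 3 derives the limit law in growing dimension, and Section 4 deals with resampling. Section 5 verifies the assumptions for the von Mises–Fisher family, and Section 6 concludes.

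## 2. Asymptotics in fixed dimension

Let $\Phi$ be a bounded measurable map into a separable Hilbert space such that $\langle\Phi(x),\Phi(y)\rangle=\mathrm C(x-y)$, up to an additive constant. For (1.1), one may take $\Phi(x)=(\cos(u\cdot x),\sin(u\cdot x))\in L^2(\mu)^2$. Put $M(\vartheta)=\mathbb E_\vartheta\Phi(X)$ and
$$R=\frac1n\sum_i\Phi(X_i)-M(\hat\vartheta),\qquad Z=\frac1m\sum_j\Phi(Y_j)-M(\hat\vartheta).$$
Then $Q=\|R-Z\|^2$.

Assume that the family is differentiable in quadratic mean at the true value $\vartheta$, an interior point of $\Theta$, with score $S$. Assume also that
$$\sqrt n(\hat\vartheta-\vartheta)=n^{-1/2}\sum_i\ell(X_i)+o_{\mathbb P}(1),$$
where $\ell$ is centred and square integrable, and $\mathbb E[\ell S^\top]=I$. Put $\dot M=\mathbb E[\Phi(X)S(X)^\top]$. Let $W$ and $W'$ be independent centred Gaussian elements with the covariance operators of $\Phi(X)$ and $\Phi(X)-\dot M\ell(X)$, respectively.

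**Theorem 2.1.** *If $n,m\to\infty$ and $m/(n+m)\to\tau\in[0,1]$, then*
$$\widehat T_{n,m}\xrightarrow{\mathcal D}\|\sqrt\tau\,W'-\sqrt{1-\tau}\,W\|^2.\tag{2.1}$$
*If $W'$ is not almost surely zero, the bootstrap is valid as $n,m\to\infty$ in any manner.*

*Proof.* We first note that the Hilbert space central limit theorem is stable in the following sense. Suppose the law of $X_{n1}$ tends to that of $X_1$ in total variation, and bounded maps $g_n$ tend uniformly to $g$. Then the centred and normalized sums of i.i.d. copies of $g_n(X_{n1})$ and of $g(X_1)$ have the same limit. Indeed, under a maximal coupling their difference has second moment at most $\mathbb E\|g_n(X_{n1})-g(X_1)\|^2\to0$.

Differentiability in quadratic mean implies differentiability of the densities in $L^1$. Hence $M$ has derivative $\dot M$ at $\vartheta$, and
$$\sqrt nR=n^{-1/2}\sum_i\{\Phi(X_i)-M(\vartheta)-\dot M\ell(X_i)\}+o_{\mathbb P}(1).$$
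The summands are uncorrelated with $S(X_i)$. Thus $\sqrt nR$ is asymptotically independent of the likelihood ratio of $\vartheta_n=\vartheta+h_n/\sqrt n$ to $\vartheta$, for every convergent sequence $h_n$. By Le Cam's third lemma [15, Section 3.10], $\sqrt nR\xrightarrow{\mathcal D}W'$ under $\vartheta_n$ as well.

By contiguity, $\hat\vartheta\to\vartheta$ in probability under $\vartheta_n$. The first paragraph shows that the conditional law of $\sqrt mZ$, given the data, tends in probability to that of $W$. This proves (2.1) under each $\vartheta_n$.

If $W'$ is nonzero, so is $W$, and the limit has a continuous distribution function $F$. The distribution functions therefore converge uniformly, and uniformly over bounded $h_n$. Since $\sqrt n(\hat\vartheta-\vartheta)$ is tight,
$$p=1-F(\widehat T_{n,m})+o_{\mathbb P}(1)\xrightarrow{\mathcal D}\mathcal U(0,1).$$
A subsequence argument removes the assumption that $m/(n+m)$ converges. ∎

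**Remark 2.2.** For a simple hypothesis, $W'$ has the law of $W$, and (2.1) is Theorem 2.1 of [5]. If $X$ has no atoms and $\mu$ has full support, then $W'$ is nonzero, because the values of $\Phi$ at distinct points are linearly independent. The theorem thus answers the question of [5] for regular models. The contiguity argument is classical; see [1, 8].

## 3. Asymptotics in growing dimension

From now on we impose the following condition on the kernel.

**(K)** On every sphere, $\mathrm C(x-y)=k(x\cdot y)$, where $k(w)=\sum_{j\ge0}b_jw^j$ does not depend on $d$. The coefficients $b_1,b_2,\dots$ are nonnegative and summable, and $b_1,b_2>0$.

All kernels in (1.2) satisfy (K). The first is a mixture of the functions $e^{-s\|x-y\|^2}=e^{-2s}e^{2s\,x\cdot y}$, $s>0$. For the second, expand $-(2-2w)^{\nu/2}$ in a binomial series.

The constant $b_0$ cancels in all statistics below, so we set $b_0=0$. We take $\Phi(z)=(\sqrt{b_j}\,z^{\otimes j})_{j\ge1}$, with the Frobenius norm on tensors. Then $\langle\Phi(z),\Phi(z')\rangle=k(z\cdot z')$ on the whole closed unit ball.

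For each $d$, the model consists of laws $P_\eta$, $\|\eta\|<1$, with mean $\eta$ and positive density $f_\eta$. It is fitted by $\hat\eta=\bar X$. We assume the following for every $\rho<1$.

**(R1)** For $j\ge2$ and $u\in\mathbb R^d$,
$$\mathbb E_\eta(u\cdot(X-\eta))^j=d^{-j/2}\sum_{0\le i\le j/2}g_{d,j,i}(\|\eta\|^2)\,\|u\|^{2i}(u\cdot\eta)^{j-2i}.$$
The functions $g_{d,j,i}$ are smooth. They and each of their derivatives are bounded on $[0,\rho^2]$, uniformly in $d$.

**(R2)** The map $\eta\mapsto f_\eta(x)$ is smooth. Its $l$th derivative is $O(d^l)f_\eta(x)$, uniformly in $x$ and $\|\eta\|\le\rho$.

Derivatives are measured in operator norm. Constants in $O(\cdot)$ may depend on $k$, the model, $\rho$, and the orders of moments and derivatives, but never on $n$, $m$ or $d$.

Let $X,X'$ be independent with law $P_\eta$, $\|\eta\|\le\rho$. We write
$$r=\|\eta\|^2,\quad t=1-r,\quad \xi=X-\eta,\quad\xi'=X'-\eta,$$
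$$a=\eta\cdot\xi,\qquad a'=\eta\cdot\xi',\qquad c=\xi\cdot\xi'.$$
Then $\|\xi\|^2=t-2a$. By (R1), the variables $a,a',c$ are $O(d^{-1/2})$ in every $L^q$, $q<\infty$. The covariance matrix has trace $t$, so (R1) also gives
$$\Sigma_\eta=s_0(r)I+s_1(r)\eta\eta^\top,\qquad s_0=t/d+O(d^{-2}),\quad s_1=O(d^{-1}).\tag{3.1}$$
These estimates may be differentiated in $r$.

For a kernel $\chi(X,X')$, put $\chi^\circ=\chi-\mathbb E(\chi|X)-\mathbb E(\chi|X')+\mathbb E\chi$. By orthogonality,
$$n^{-2}\sum_{i\ne j}\chi^\circ(X_i,X_j)=O_{\mathbb P}(\|\chi\|_{L^2}/n).\tag{3.2}$$

Let $\Psi_\eta(z)=\Phi(z)-\Phi(\eta)-\Phi'(\eta)(z-\eta)$. Direct calculation gives $\langle\Psi_\eta(X),\Psi_\eta(X')\rangle=G(a,a',c)$, where
$$\begin{aligned}G(a,a',c)={}&k(r+a+a'+c)-k(r+a)-k(r+a')+k(r)+aa'k''(r)\\&-(a'+c)k'(r+a)-(a+c)k'(r+a')+(a+a'+c)k'(r).\end{aligned}$$
The same identity holds at points of the ball. For small arguments,
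$$G=\int_0^1\!\!\int_0^1(1-y)(1-y')\,\partial_y^2\partial_{y'}^2k(r+ya+y'a'+yy'c)\,\mathrm dy\,\mathrm dy'.$$
The derivative in the integrand equals
$$2k''c^2+4k'''c(a+y'c)(a'+yc)+k''''(a+y'c)^2(a'+yc)^2.$$
Since $G$ is bounded, it follows that for all arguments
$$G=\tfrac12k''(r)c^2+G_3+O(a^4+a'^4+c^4),\tag{3.3}$$
where $G_3$ is a linear combination of $c^3$, $ac^2$, $a'c^2$ and $aa'c$ with bounded coefficients.

**Lemma 3.1.** *The covariance operators of $\xi^{\otimes2}$, $\xi^{\otimes3}$ and $\Psi_\eta(X)$ have norm $O(d^{-2})$. Moreover, $\mathbb E[(c^2)^\circ]^2=(2t^4+o(1))/d^2$ as $d\to\infty$.*

*Proof.* By (R1) and polarization, $d^{j/2}\mathbb E\xi^{\otimes j}$ is a bounded linear combination of the symmetrizations of $I^{\otimes i}\otimes\eta^{\otimes(j-2i)}$. Let $A$ be a tensor of order $l\in\{2,3\}$ and norm one. Then $d^l\mathbb E\langle A,\xi^{\otimes l}\rangle^2$ is a bounded linear combination of contractions of $A\otimes A$.

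By the Cauchy–Schwarz inequality, contractions with $\eta$ and contractions between the two copies of $A$ cost a factor at most one. A trace within one copy costs at most $\sqrt d$, and each copy admits at most one trace. This settles $l=3$, and also $l=2$ with $\operatorname{tr}A=0$. For $A=I/\sqrt d$, the variance is $4\mathbb Ea^2/d=O(d^{-2})$.

The covariance operator of $\Psi_\eta(X)$ has the same norm as the integral operator with kernel $G^\circ$. Each monomial in (3.3) has the form $\langle L\xi^{\otimes i},L'\xi'^{\otimes j}\rangle$, with $i,j\in\{2,3\}$ and linear maps $L,L'$ of norm at most one. After centring, it therefore defines an operator of norm $O(d^{-2})$. The remainder in (3.3) has Hilbert–Schmidt norm $O(d^{-2})$.

Finally, contracting $\mathbb E\xi^{\otimes4}$ with $I\otimes I$ gives $g_{d,4,2}=3\mathbb E\|\xi\|^4+O(1/d)=3t^2+O(1/d)$. Conditioning on $\xi'$ then yields $d^2\mathbb Ec^4=3t^4+o(1)$. Also $d\,\mathbb E(c^2|\xi)=t^2+o(1)$ in $L^2$, by (3.1). The last assertion follows. ∎

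Next put $D(\zeta)=M(\zeta)-\Phi(\zeta)$ and $e(z,\zeta)=\langle\Phi(z),D(\zeta)\rangle$. Note that $\mathbb E\Psi_\eta(X)=D(\eta)$.

**Lemma 3.2.** *For $\|\zeta\|,\|\zeta'\|\le\rho$ and $\|z\|\le1$,*
$$e(z,\zeta)=\tfrac12k''(z\cdot\zeta)\,z^\top\Sigma_\zeta z+O(d^{-3/2}),\tag{3.4}$$
$$\langle D(\zeta),D(\zeta')\rangle=\frac{(1-\|\zeta\|^2)(1-\|\zeta'\|^2)}{2d}\,k''(\zeta\cdot\zeta')+O(d^{-3/2}).\tag{3.5}$$
*Both expansions may be differentiated any fixed number of times in $\zeta,\zeta'$ and, if $\|z\|\le\rho$, in $z$. In particular, all these derivatives are $O(1/d)$.*

*Proof.* For independent $Y\sim P_\zeta$ and $Y'\sim P_{\zeta'}$, the left sides are
$$\mathbb Ek(z\cdot Y)-k(z\cdot\zeta)\quad\text{and}\quad\mathbb E[k(Y\cdot Y')-k(Y\cdot\zeta')-k(\zeta\cdot Y')+k(\zeta\cdot\zeta')].$$
These expressions and the main terms are linear in $k$.

Fix a point at which a derivative of order $l\ge0$ is to be evaluated. Let $w_0$ be the value there of $z\cdot\zeta$ or $\zeta\cdot\zeta'$, respectively. Write $k=\pi+\tilde k$, where $\pi$ is the Taylor polynomial at $w_0$ of degree $J-1$, with $J=3l+3$. Its coefficients are bounded. Moreover, $\tilde k(w)=O(|w-w_0|^J)$ on $[-1,1]$, and $\tilde k^{(i)}(w)=O(|w-w_0|^{J-i})$ on $[-\rho,\rho]$.

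Consider first $\tilde k$, and write the expectations as integrals against the densities. Each differentiation falls either on a density, at a cost $O(d)$ by (R2), or on $\tilde k$ at an argument in $[-\rho,\rho]$. All arguments are $w_0+O(d^{-1/2})$ in every $L^q$. Hence $\tilde k$ contributes $O(d^{l-(J-l)/2})=O(d^{-3/2})$ to the left sides. It contributes nothing to the main terms at the chosen point.

For $\pi$, (3.4) follows from (R1) and the finite expansion
$$\mathbb E\pi(z\cdot Y)-\pi(z\cdot\zeta)=\sum_{j\ge2}\frac{\pi^{(j)}(z\cdot\zeta)}{j!}\,\mathbb E(z\cdot(Y-\zeta))^j.$$

For (3.5), it suffices to take $\pi(w)=w^j$. Since $\|I^{\otimes i}\|=d^{i/2}$, the central moment tensors of order at least three have norm $O(1/d)$. The binomial formula and (3.1) give
$$\mathbb EY^{\otimes j}-\zeta^{\otimes j}=\frac{1-\|\zeta\|^2}{2d}\,\nabla_\zeta^2\,\zeta^{\otimes j}+O(1/d),$$
where $\nabla^2$ is the Laplacian. The main term has norm $O(d^{-1/2})$. Take the inner product with the same expansion at $\zeta'$, and use
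$$\nabla_\zeta^2\nabla_{\zeta'}^2\pi(\zeta\cdot\zeta')=2d\,\pi''+4(\zeta\cdot\zeta')\pi'''+\|\zeta\|^2\|\zeta'\|^2\pi''''.$$
This proves (3.5). By (R1), all estimates for $\pi$ persist after differentiation. ∎

We also need a version of Hall's central limit theorem [9] that includes a linear term.

**Lemma 3.3.** *Let $X_1,\dots,X_n$ be i.i.d. Their law, the symmetric kernel $\chi=\chi^\circ$ and the centred function $g$ may depend on $n$. Suppose that $\mathbb E\chi^2=1$, $\mathbb Eg^2\to v$ and $\mathbb E\chi^4+\mathbb Eg^4=O(1)$. Suppose also that the norm $\|\chi\|_{\rm op}$ of the integral operator tends to zero. Then*
$$\Big(\frac{\sqrt2}n\sum_{j<i}\chi(X_i,X_j),\ \frac1{\sqrt n}\sum_ig(X_i)\Big)\xrightarrow{\mathcal D}\mathrm N(0,\operatorname{diag}(1,v)).$$

*Proof.* Consider the martingale differences $\sqrt2n^{-1}\sum_{j<i}\chi(X_i,X_j)+n^{-1/2}g(X_i)$. Their fourth moments are $O(n^{-2})$. With $\chi_2(x,y)=\mathbb E\chi(X,x)\chi(X,y)$, their conditional variances sum to
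$$\frac2{n^2}\sum_i\sum_{j,l<i}\chi_2(X_j,X_l)+\frac{2\sqrt2}{n^{3/2}}\sum_i\sum_{j<i}(\chi g)(X_j)+\mathbb Eg^2,$$
where $\chi g$ is the image of $g$ under the integral operator. The part with $j=l$ has mean tending to one and variance $O(1/n)$. The part with $j\ne l$ and the middle term are centred, with variance $O(\|\chi\|_{\rm op}^2)$. The martingale central limit theorem [10, Corollary 3.1] gives the limit $\mathrm N(0,1+v)$. The same calculation applies to any linear combination of the two components. ∎

To state the limit theorem, put $\hat r=\|\bar X\|^2$ and
$$h(y)=\frac{k(1)}n+\frac{n-1}n\,k\Big(\frac{ny-1}{n-1}\Big)-k(y),\qquad H(y)=h(y)+\frac{k(1)-k(y)}m.\tag{3.6}$$
With all derivatives of $k$ evaluated at $r$, let
$$v_d(r)=d\,\eta^\top\Sigma_\eta\eta,\qquad\beta_d(r)=v_d(r)(2k''-tk''')-\tfrac12t^2k''-\tfrac12t^3k''',$$
$$\sigma^2(r)=\frac{t^4(k'')^2}{n^2d^2}+\frac{2t^2(k')^2}{m^2d}.$$
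The functions $v_d$ and $\beta_d$ are bounded and Lipschitz on $[0,\rho^2]$, uniformly in $d$. By (K), $\sigma\asymp(nd)^{-1}+(m\sqrt d)^{-1}$.

**Theorem 3.4.** *Assume* (K), (R1) *and* (R2). *Let $n,m,d\to\infty$ in any manner, and let the observations have law $P_\eta$, where $\eta$ may vary subject to $\|\eta\|\le\rho<1$. Then*
$$N_1:=\frac{Q-H(\hat r)-\beta_d(r)/(nd)}{\sigma(r)}\xrightarrow{\mathcal D}\mathrm N(0,1).$$
*Put $N_2=\sqrt{nd}\,(\hat r-r-t/n)$. If $v_d(r)\to v$, then $(N_1,N_2)\xrightarrow{\mathcal D}\mathrm N(0,\operatorname{diag}(1,4v))$.*

*Proof.* Put $\xi_i=X_i-\eta$, $a_i=\eta\cdot\xi_i$, $c_{ij}=\xi_i\cdot\xi_j$ and $\delta=\bar X-\eta$. A bar denotes an average over $i$, except that $\bar c$ is the average over $i\ne j$. Then $\bar a=O_{\mathbb P}((nd)^{-1/2})$, $\bar c=O_{\mathbb P}(n^{-1}d^{-1/2})$, and
$$\|\delta\|^2=\frac{t-2\bar a}n+\frac{n-1}n\,\bar c,\qquad\hat r=r+2\bar a+\|\delta\|^2.\tag{3.7}$$
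We work on the event $\|\delta\|\le(1-\rho)/2$, whose probability tends to one, and apply the lemmas with radius $(1+\rho)/2$. The sign $\approx$ means equality up to $o_{\mathbb P}(1/(nd))$.

With $\Psi=\Psi_\eta$ and $\bar\Psi=n^{-1}\sum_i\Psi(X_i)$, the linear terms cancel to give
$$R=V-\Psi(\bar X)-B,\qquad V=\bar\Psi-D(\eta),\quad B=D(\bar X)-D(\eta).$$

*Step 1: the term $\|V\|^2$.* By (3.2) and (3.3), the off-diagonal part of $\|V\|^2$ is $\approx\frac12k''U$, where $U=n^{-2}\sum_{i\ne j}(c_{ij}^2)^\circ$. Its diagonal part is
$$\frac1n\Big\{\frac1n\sum_iG_0(a_i)-2\langle\bar\Psi,D(\eta)\rangle+\|D(\eta)\|^2\Big\},\qquad G_0(a)=G(a,a,t-2a).$$

The first term in the formula for $G_0$ is the constant $k(1)$, so $G_0$ has bounded derivatives on $|r+a|\le\rho$. We find $G_0'(a)=2ak''(r)-2(t-a)k''(r+a)$, and hence $G_0''(0)=4k''-2tk'''$. Expansion about $\bar a$ gives
$$\frac1n\sum_iG_0(a_i)=G_0(\bar a)+\frac{v_d(r)(2k''-tk''')}d+o_{\mathbb P}(1/d).$$
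By (3.4), the variables $\langle\Psi(X_i),D(\eta)\rangle$ are uniformly $O(1/d)$. By (3.5), their mean is $\|D(\eta)\|^2=t^2k''/(2d)+o(1/d)$. Therefore
$$\|V\|^2\approx\frac{G_0(\bar a)}n+\frac{k''}2U+\frac{v_d(r)(2k''-tk''')-t^2k''/2}{nd}.\tag{3.8}$$

*Step 2: the term $\Psi(\bar X)$.* Put $y_i=X_i\cdot\delta$ and $F(a,y)=k(r+a+y)-k(r+a)-yk'(r+a)$. Then
$$\langle\bar\Psi-\Psi(\bar X),\Psi(\bar X)\rangle=\frac1n\sum_iF(a_i,y_i)-F(\bar a,\bar y).\tag{3.9}$$
We have $y_i=(t-a_i)/n+n^{-1}\sum_{j\ne i}X_i\cdot\xi_j$. The Marcinkiewicz–Zygmund inequality, applied given $X_i$, shows that $y_i=t/n+O((nd)^{-1/2})$ in every $L^q$. In these norms, therefore, $y_i=o(n^{-1/2})$ and $y_i-\bar y=O((nd)^{-1/2})$. Also
$$F_{aa}=O(y^2),\qquad F_{ay}=O(|y|),\qquad F_{yy}=k''(r)+O(|a|+|y|).$$
Expand (3.9) to second order about $(\bar a,\bar y)$. The linear terms cancel, and Hölder's inequality shows that (3.9) is $\approx\frac12k''\,n^{-1}\sum_i(y_i-\bar y)^2$.

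Let $\epsilon_i=n^{-1}\sum_{j\ne i}c_{ij}$. Then
$$y_i-\bar y=\epsilon_i-\bar\epsilon-2(a_i-\bar a)/n=\epsilon_i+O(n^{-1}d^{-1/2})\quad\text{in }L^2,$$
and
$$\frac1n\sum_i\epsilon_i^2=\frac1{n^3}\sum_{i\ne j}c_{ij}^2+\frac1{n^3}\sum_{i,j,l\text{ distinct}}c_{ij}c_{il}.$$
The first term has mean $(t^2+o(1))/(nd)$ and variance $O(n^{-3}d^{-2})$. The second is centred. Two of its summands are uncorrelated unless they share the pair $\{j,l\}$ or the set $\{i,j,l\}$. Its variance is thus
$$O\big(n^{-2}\operatorname{tr}\Sigma_\eta^4+n^{-3}d^{-2}\big)=o((nd)^{-2}).$$
Hence (3.9) is $\approx t^2k''/(2nd)$.

Next, $\langle D(\eta),\Psi(\bar X)\rangle$ is the remainder in the linear Taylor expansion of $e(\cdot,\eta)$ about $\eta$. By (3.4) and (3.1), it equals
$$\frac{tk''}{2d}\|\delta\|^2+O\Big(\frac{\bar a^2+\|\delta\|^3}d+\frac{\|\delta\|^2}{d^{3/2}}\Big)\approx\frac{t^2k''}{2nd}.$$
Subtracting this from (3.9), we obtain
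$$\langle V,\Psi(\bar X)\rangle\approx\|\Psi(\bar X)\|^2=G(\bar a,\bar a,\|\delta\|^2).\tag{3.10}$$

The function $G(a,a,c)-k(r+2a+c)$ is affine in $c$. Hence (3.7) yields the exact identity
$$\frac{G_0(\bar a)}n+\frac{n-1}nG(\bar a,\bar a,\bar c)-G(\bar a,\bar a,\|\delta\|^2)=h(\hat r).\tag{3.11}$$
By (3.3), its middle term is $O(\bar a^4+\bar c^2)\approx0$.

*Step 3: the term $B$.* Lemma 3.2 gives $\langle\Psi(\bar X),B\rangle=O(\|\delta\|^3/d)\approx0$. Differentiating (3.5) once in each argument gives
$$\|B\|^2=\frac{t^2k'''}{2d}\|\delta\|^2+O\Big(\frac{\bar a^2+\|\delta\|^3}d+\frac{\|\delta\|^2}{d^{3/2}}\Big)\approx\frac{t^3k'''}{2nd}.$$

Let $A_1(x)$ and $A_2(x)$ be the gradient and Hessian at $\zeta=\eta$ of $\zeta\mapsto\langle\Psi(x)-D(\eta),D(\zeta)\rangle$. They are centred under $P_\eta$ and uniformly $O(1/d)$. The third derivative is also $O(1/d)$, so
$$\langle V,B\rangle=\frac1{n^2}\sum_{i,j}A_1(X_i)\cdot\xi_j+\frac1{2n^3}\sum_{i,j,l}\xi_j^\top A_2(X_i)\xi_l+O(\|\delta\|^3/d).$$
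In the second moment of the triple sum, only the $O(n^3)$ terms in which no index occurs exactly once can contribute. The second term is therefore $O_{\mathbb P}(n^{-3/2}d^{-1})$. In the first term, the off-diagonal part is $O_{\mathbb P}(n^{-1}d^{-3/2})$, and the diagonal part has standard deviation $O(n^{-3/2}d^{-1})$. Thus $\langle V,B\rangle\approx\mathbb E[A_1(X)\cdot\xi]/n$.

This expectation equals $\mathbb E[f(1)-f(0)-f'(0)]$, where $f(s)=\xi\cdot\nabla_\zeta e(\eta+s\xi,\zeta)|_{\zeta=\eta}$. Replacing $e$ by its main term in (3.4) changes it by $O(d^{-3/2})$. After this replacement, $f$ depends on $\xi$ only through $a$, with derivatives $O(1/d)$. Setting $a=0$ therefore costs another $O(d^{-3/2})$. At $a=0$,
$$f(s)=\tfrac12k'''\,st\,\{s_0(r)(r+s^2t)+s_1(r)r^2\}+k''s_1(r)\,rst.$$
Only the cubic term contributes to $f(1)-f(0)-f'(0)$. It follows that $\langle V,B\rangle\approx t^3k'''/(2nd)$.

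Combining this with (3.8), (3.10) and (3.11) gives
$$\|R\|^2\approx h(\hat r)+\tfrac12k''U+\frac{\beta_d(r)}{nd}.\tag{3.12}$$
In particular, $\|R\|^2=O_{\mathbb P}(1/n)$.

*Step 4: the artificial sample.* Condition on the data. By Lemma 3.2,
$$\|\Phi(Y_j)-M(\bar X)\|^2=k(1)-2k(Y_j\cdot\bar X)+k(\hat r)+O(1/d).$$
The diagonal part of $\|Z\|^2$ is therefore $(k(1)-k(\hat r))/m+O_{\mathbb P}((md)^{-1}+m^{-3/2}d^{-1/2})$. For the off-diagonal part, expand $k(Y_j\cdot Y_l)$ to first order about $\hat r$. The remainder is $O(1/d)$ in $L^2$, so (3.2) gives
$$\|Z\|^2=\frac{k(1)-k(\hat r)}m+k'(\hat r)U'+o_{\mathbb P}(\sigma),\tag{3.13}$$
where $U'=m^{-2}\sum_{j\ne l}(Y_j-\bar X)\cdot(Y_l-\bar X)$.

For the cross term, write
$$\langle R,\Phi(Y)\rangle=\langle R,\Phi(\bar X)\rangle+\Gamma\cdot(Y-\bar X)+\langle R,\Psi_{\bar X}(Y)\rangle,$$
where
$$\Gamma=\frac1n\sum_i\{k'(r+a_i+y_i)-k'(r+\bar a+\bar y)\}X_i-\nabla_ze(\bar X,\bar X).$$
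The expression in braces equals
$$k'(r+a_i)-k'(r)+O(|y_i-\bar y|+|\bar y||a_i-\bar a|+|\bar a|),$$
and the errors average to $O_{\mathbb P}((nd)^{-1/2})$. By Lemma 3.2,
$$\nabla_ze(\bar X,\bar X)=\nabla_ze(\eta,\eta)+O(\|\delta\|/d),\qquad\nabla_ze(\eta,\eta)=\mathbb E[\{k'(r+a)-k'(r)\}X].$$
The vector inside this expectation has second moment $O(1/d)$. Hence $\|\Gamma\|^2=O_{\mathbb P}(1/(nd))$.

By (3.1) and Lemma 3.1, the conditionally centred variable $\langle R,Z\rangle$ has conditional variance
$$O\Big(\frac{\|\Gamma\|^2}{md}+\frac{\|R\|^2}{md^2}\Big)=O_{\mathbb P}\Big(\frac1{nmd^2}\Big).$$
This is $o_{\mathbb P}(\sigma^2)$, because $(nmd^{3/2})^{-1}=O(\sigma^2)$.

*Step 5: conclusion.* Together with (3.12), (3.13) and (3.7), this shows that
$$N_1=\frac{\frac12k''(r)U+k'(\hat r)U'}{\sigma(r)}+o_{\mathbb P}(1),\qquad N_2=2\sqrt{nd}\,\bar a+o_{\mathbb P}(1).$$
Pass to a subsequence on which $v_d(r)\to v$. By Lemma 3.1, the kernel $(c^2)^\circ$, scaled to unit variance, has operator norm $O(1/d)$ and bounded fourth moment. Lemma 3.3 with $g=\sqrt d\,a$ gives
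$$\big(ndU/(2t^2),\,N_2\big)\xrightarrow{\mathcal D}\mathrm N(0,\operatorname{diag}(1,4v)).$$
The kernel $c$ has variance $(t^2+o(1))/d$ and operator norm $O(1/d)$. Hence Lemma 3.3 also shows that, given the data, $m\sqrt d\,U'/(\sqrt2\,t)$ is asymptotically standard normal. It is therefore asymptotically independent of the preceding pair. Both assertions follow. ∎

**Remark 3.5.** The centring $H(\hat r)$ is the value that $Q$ would take if all $X_i\cdot X_j$, $i\ne j$, equalled their average, and all other inner products of distinct sample points equalled $\hat r$. This choice is suggested by the simplex geometry of high-dimensional samples [11]. The statistics $U'$ and $U$ are analogues of the Rayleigh and Bingham statistics; compare [4, 14].

## 4. Resampling under a composite hypothesis

We continue to assume (K), (R1) and (R2). Put
$$L=\frac{tk''(r)}n+\frac{k'(r)}m,\qquad\lambda=\frac{tL}{n\sigma(r)},\qquad\omega^2=\frac{4v_d(r)\lambda^2n}{t^2d}.$$
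Let $N$ be a standard normal variable, independent of everything else, and let $z_\alpha$ be its upper $\alpha$-quantile.

**Theorem 4.1.** *Let $n,m\to\infty$, let $d\ge2$ vary arbitrarily, and let the observations have law $P_\eta$ with $\|\eta\|\le\rho<1$.*

(a) *We have $p\xrightarrow{\mathcal D}\mathcal U(0,1)$ if and only if $d/d_*\to0$.*

(b) *If $d\to\infty$ and $d=O(d_*)$, then for $0<\alpha<1$,*
$$\mathbb P(p\le\alpha)=\mathbb P\big(N\ge z_\alpha\sqrt{1+\omega^2}-\lambda\big)+o(1).$$

(c) *If $d/d_*\to\infty$, then $p\to0$ in probability.*

*Proof.* By passing to subsequences, we may assume that $d$ is constant or tends to infinity.

*Constant $d$.* Here $d/d_*\to0$. We may assume that $\eta\to\eta_0$ and $m/(n+m)\to\tau$. By (R2), $M$ is smooth and $P_\zeta$ is continuous in total variation. Under any parameter sequence $\zeta\to\eta_0$,
$$\sqrt nR=n^{-1/2}\sum_i\{\Phi(X_i)-M(\zeta)-M'(\zeta)(X_i-\zeta)\}+o_{\mathbb P}(1).$$
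The coupling argument in the proof of Theorem 2.1, applied to $R$ and to $Z$, gives (2.1) with the same limit for all such sequences. The element $W'$ is nonzero, because $b_2>0$ and the function $x_1x_2$ is not almost everywhere affine on the sphere. Since $\bar X\to\eta_0$ in probability, validity follows as in Theorem 2.1.

*The case $d\to\infty$.* We may assume that $v_d(r)\to v$. Let $\hat r^*=\|\bar X^*\|^2$ and
$$N_1^*=\frac{Q^*-H(\hat r^*)-\beta_d(r)/(nd)}{\sigma(r)},\qquad N_2^*=\sqrt{nd}\Big(\hat r^*-\hat r-\frac{1-\hat r}n\Big).$$
Theorem 3.4 applies to every parameter sequence $\zeta$ with $\|\zeta-\eta\|\to0$. Replacing $\eta$ by $\zeta$ changes $v_d$ and $\beta_d$ by $o(1)$, and changes $\sigma$ by a factor $1+o(1)$. Since $1/(nd)=O(\sigma)$ and $\|\bar X-\eta\|\to0$ in probability, the conditional laws satisfy
$$(N_1^*,N_2^*)\xrightarrow{\mathcal D}\mathrm N(0,\operatorname{diag}(1,4v))\quad\text{under }\mathbb P^*,\text{ in probability}.\tag{4.1}$$

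From (3.6),
$$H'(y)=k'\Big(y-\frac{1-y}{n-1}\Big)-k'(y)-\frac{k'(y)}m.\tag{4.2}$$
This is $-L(1+o(1))$ when $y-r\to0$. The mean value theorem gives
$$\frac{Q^*-Q}{\sigma(r)}=N_1^*-N_1-\lambda(1+o_{\mathbb P}(1))-\frac\lambda t\sqrt{\frac nd}\,N_2^*\,(1+o_{\mathbb P}(1)),\tag{4.3}$$
where $o_{\mathbb P}$ refers to the joint law of all samples.

Since $L=O(d\sigma)$, we have $\lambda=O(d/n)$, and hence
$$\lambda^2n/d=O(\lambda).\tag{4.4}$$
Moreover,
$$\lambda\asymp\min\Big\{\frac d{d_1},\sqrt{\frac d{d_2}}\Big\},\qquad d_1=\frac{nm}{n+m},\quad d_2=\frac{n^4}{(n+m)^2}.$$
Considering $m\le n$ and $m>n$ separately shows that $\max(d_1,d_2)\asymp d_*$. Thus $\lambda$ tends to zero, is bounded, or tends to infinity exactly when $d/d_*$ does.

If $\lambda\to\infty$, then (4.3) equals $-\lambda(1+o_{\mathbb P}(1))$ by (4.4). Hence $\mathbb Ep\to0$, which proves (c).

If $\lambda$ is bounded, (4.1), (4.3) and (4.4) give
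$$p=\mathbb P\big(N\sqrt{1+\omega^2}\ge N_1+\lambda\,\big|\,N_1\big)+o_{\mathbb P}(1).$$
Theorem 3.4 now yields (b).

If $\lambda\to0$, then $\omega\to0$ by (4.4), and the bootstrap is valid. If $\lambda\not\to0$, then (b) or (c), applied along a subsequence, gives $\limsup\mathbb P(p\le1/2)>1/2$. This proves (a). ∎

The failure arises because $\|\bar X\|^2$ overestimates $r$ by $t/n$ on average, and the bootstrap adds this bias a second time. Inflation of the fitted signal also causes the parametric bootstrap to fail in high-dimensional regression [17]. Here the bias acts only through the known function $H$. We therefore propose the statistic
$$\widetilde Q=Q-H(\|\bar X\|^2),$$
with $p$-value $\tilde p=\mathbb P^*(\widetilde Q^*\ge\widetilde Q)$, where $\widetilde Q^*=Q^*-H(\|\bar X^*\|^2)$. The resampling scheme is unchanged.

**Theorem 4.2.** *Let $\rho<1$.*

(a) *The corrected test is valid uniformly in the dimension:*
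$$\lim_{n,m\to\infty}\ \sup_{d\ge2}\ \sup_{\|\eta\|\le\rho}\ \sup_{0\le\alpha\le1}\big|\mathbb P_\eta(\tilde p\le\alpha)-\alpha\big|=0.$$

(b) *For fixed $d$ and $\eta$, $\tilde p-p\to0$ in probability under $P_\eta$ and under all contiguous alternatives.*

(c) *Let $d$ and the law of the observations vary arbitrarily, subject to the mean $\eta$ satisfying $\|\eta\|\le\rho$. Put $\Delta=\|\mathbb E\Phi(X)-M(\eta)\|^2$. If $nm\Delta/(n+m)\to\infty$, then $\tilde p\to0$ in probability.*

*Proof.* For (a), it suffices by Pólya's theorem to show that $\tilde p\xrightarrow{\mathcal D}\mathcal U(0,1)$ along the two kinds of subsequence in the preceding proof. If $d\to\infty$, then $\tilde p=\mathbb P^*(N_1^*\ge N_1)$, and the claim follows from (4.1) and Theorem 3.4.

Let $d$ be constant. By (4.2), the function $nmH/(n+m)$ has a uniformly bounded derivative on compact subsets of $[0,1)$. Its values at $\hat r$ and $\hat r^*$ thus differ by $o_{\mathbb P}(1)$. The limit law in (2.1) is continuous, so $\tilde p-p\to0$ in probability. This proves (a), and (b) follows by contiguity.

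For (c), (3.5) shows that $M=\Phi+D$ is Lipschitz on the ball of radius $(1+\rho)/2$, with a constant free of $d$. Since $\mathbb E\|\bar X-\eta\|^2\le1/n$ and $\|\Phi\|^2\le k(1)$,
$$\sqrt Q=\sqrt\Delta+O_{\mathbb P}(n^{-1/2}+m^{-1/2}).$$
The same argument gives $Q^*=O_{\mathbb P}(1/n+1/m)$. The variables $H(\hat r)$ and $H(\hat r^*)$ have this order too. Hence $\mathbb P(\widetilde Q^*\ge\widetilde Q)\to0$. ∎

**Remark 4.3.** The critical dimension has order $n^2$ for $m\le n$, order $n^4/m^2$ for $n\le m\le n^{3/2}$, and order $n$ for $m\ge n^{3/2}$. Enlarging the artificial sample, which improves power in the simulations of [5], can therefore invalidate the uncorrected test. As an example of the boundary case, take $\eta=0$, $m=n$, $d\asymp n^2$ and $\mathrm C(x)=e^{-\gamma\|x\|^2}$. The uncorrected test then has size
$$\mathbb P\big(N\ge z_\alpha-(1+2\gamma)\sqrt{d/2}\,/n\big)+o(1).$$

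## 5. The von Mises–Fisher family

The law $\mathrm{vMF}(\theta,\kappa)$ has density proportional to $\exp(\kappa\,\theta\cdot x)$, where $\theta\in\mathcal S^{d-1}$ and $\kappa\ge0$. This is a full exponential family, so the maximum likelihood fit is the member with mean $\bar X$.

**Theorem 5.1.** *Parametrized by its mean, the von Mises–Fisher family satisfies* (R1) *and* (R2), *and*
$$\frac{\sqrt r}{2(1-r)}\le\frac\kappa d\le\frac{\sqrt r}{1-r}.\tag{5.1}$$

*Proof.* Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{d/2-1}$. We use three classical facts [16, Chapter 15]:
$$\Gamma(d/2)(2/\kappa)^{d/2-1}I_{d/2-1}(\kappa)=\prod_l\Big(1+\frac{\kappa^2}{j_l^2}\Big),\qquad\sum_lj_l^{-2}=\frac1{2d},$$
and $j_1>\max(d/2-1,2)$. The product is the normalizing constant relative to the uniform law.

Put $z=\kappa\theta/d$, $y=\|z\|^2$ and $w_l=d^2/j_l^2$. The density is
$$\exp\{d(z\cdot x-\Lambda(y))\},\qquad\Lambda(y)=\frac1d\sum_l\log(1+w_ly).$$
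Here $w_l\le9$ and $\sum_lw_l=d/2$. Hence each derivative of $\Lambda$ of positive order is bounded on $[0,\infty)$, uniformly in $d$. Also $\Lambda''\le0$ and $\Lambda'(y)\ge1/(2+18y)$.

Differentiation gives
$$\eta=2\Lambda'z,\qquad\Sigma_\eta=(2\Lambda'I+4\Lambda''zz^\top)/d.$$
The matrix $\Sigma_\eta$ has $d-1$ eigenvalues equal to $2\Lambda'/d$, and one in $[0,2\Lambda'/d]$. Its trace is $1-r$, so $\Lambda'\le1-r\le2\Lambda'$. This proves (5.1).

Next, $\mathrm dr/\mathrm dy=2\Lambda'd\operatorname{Var}(U)$, where now $U=\theta\cdot X$. The density of $U$ is proportional to $e^{\kappa u}(1-u^2)^{(d-3)/2}$. Integration by parts gives
$$\mathbb E(1-U^2)=(d-1)\operatorname{Var}(U)+\kappa\operatorname{Cov}(U,U^2)\le(d-1+2\kappa)\operatorname{Var}(U).$$
The left side equals $1-r-\operatorname{Var}(U)$, so $\operatorname{Var}(U)\ge(1-r)/(d+2\kappa)$.

Together with (5.1), this shows that $y\mapsto r$ is a bijection from $[0,\infty)$ onto $[0,1)$. For $r\le\rho^2$, $y$ is bounded and $\mathrm dr/\mathrm dy$ is bounded away from zero, uniformly in $d$. Thus $y$ and $1/\Lambda'(y)$ are smooth functions of $r\in[0,\rho^2]$, and each of their derivatives is bounded uniformly in $d$. Since $z=\eta/(2\Lambda')$, each derivative of the log-density in $\eta$ is $O(d)$. This gives (R2).

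The $j$th cumulant of $u\cdot X$ is $d^{1-j}(u\cdot\nabla_z)^j\Lambda(\|z\|^2)$. It has the form required in (R1), with the factor $d^{1-j}$ in place of $d^{-j/2}$. The $j$th central moment is a sum of products of cumulants over partitions without singletons. Such a partition has at most $j/2$ blocks, so each product carries a factor at most $d^{-j/2}$. This proves (R1). ∎

**Corollary 5.2.** *Fix $\kappa_0<\infty$ and any kernel in* (1.2). *For the von Mises–Fisher hypothesis with maximum likelihood estimation, Theorems 3.4, 4.1 and 4.2 hold, with null parameters ranging over all $\theta\in\mathcal S^{d-1}$ and $0\le\kappa\le\kappa_0d$.*

## 6. Discussion

In fixed dimension, the test of [5] is valid for regular composite hypotheses, whatever the ratio of $m$ to $n$. For the von Mises–Fisher hypothesis it remains valid precisely when $d=o(d_*)$. Subtracting $H(\|\bar X\|^2)$ removes this restriction. The correction needs no further simulation and leaves the local power in fixed dimension unchanged.

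The results are asymptotic, and we have not studied finite samples numerically. The theory in growing dimension keeps the kernel fixed and excludes $\kappa/d\to\infty$. It does not cover models with a matrix parameter, such as the Kent and angular central Gaussian families. Their critical dimensions remain to be determined.

## References

1. Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49**, 1–24.
2. Bolón, D. and Paindaveine, D. (2026). Möbius-invariant goodness-of-fit tests for the spherical Cauchy model. arXiv:2607.24376.
3. Chen, F., Jiménez-Gamero, M. D., Meintanis, S. and Zhu, L. (2022). A general Monte Carlo method for multivariate goodness-of-fit testing applied to elliptical families. arXiv:2206.09188.
4. Ebner, B., García-Portugués, E. and Verdebout, T. (2025). High-dimensional Sobolev tests on hyperspheres. Preprint.
5. Ebner, B., Henze, N. and Meintanis, S. (2024). A unified approach to goodness-of-fit testing for spherical and hyperspherical data. *Statistical Papers*, doi:10.1007/s00362-024-01529-1. Numbering refers to arXiv:2305.14844.
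6. Edelmann, D. and Richards, D. (2026). Omnibus goodness-of-fit testing for distributions on Stiefel manifolds. arXiv:2607.25618.
7. Gao, H. and Shao, X. (2021). Two sample testing in high dimension via maximum mean discrepancy. arXiv:2109.14913.
8. Genest, C. and Rémillard, B. (2008). Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 1096–1127.
9. Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.
10. Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
11. Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* **67**, 427–444.
12. Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. *J. Mach. Learn. Res.* **26**(51), 1–60.
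13. Lockhart, R. A., O'Reilly, F. J. and Stephens, M. A. (2007). Use of the Gibbs sampler to obtain conditional tests, with applications. *Biometrika* **94**, 992–998.
14. Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. *Bernoulli* **22**, 1745–1769.
15. van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
16. Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
17. Zhao, Q. and Candès, E. J. (2022). An adaptively resized parametric bootstrap for inference in high-dimensional generalized linear models. arXiv:2208.08944.
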